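# ON THE DIVERGENCE OF STOCHASTIC APPROXIMATION METHODS WITH BOUNDED STEPS

Claude

*Autonomous unpublished manuscript*

*Minimization from noisy values is studied for power-law gains satisfying Fabian's conditions and for independent, identically distributed errors with a positive, bounded, continuous density. In dimension at least three, consider any memoryless method with bounded steps which uses a fixed finite design and descends steep linear trends. It is shown to escape to infinity, with positive probability, on some polynomial that is strongly convex along every line through its minimum. For the gain $a/n$, a comparison method with directions drawn from a ball converges on all such polynomials. For Fabian's sign method in dimension at least two, the exact admissible exponent of growth of the Hessian relative to the gradient is found. The sign method converges on all coercive convex polynomials if and only if the dimension is at most two or the gain is $a/n$.*

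## 1. Introduction

Suppose that a function $R$ on the Euclidean space $E_q$ is to be minimized and that its values can be observed only with random errors. The methods of Kiefer and Wolfowitz ([8], 1952) and Blum ([1], 1954) move against an estimate of the gradient, by a distance proportional to the size of that estimate. If $R$ grows quickly, one long step provokes a longer one. Their convergence theorems therefore restrict the growth of $R$.

Fabian ([4], 1960) proposed to keep only the signs of the observed differences. Let $e_1,\dots,e_q$ be the coordinate vectors, and let $Z_{n,0}$ and $Z_{n,i}$ be observations of $R(X_n)$ and $R(X_n+c_ne_i)$. His *sign method*, with predetermined step lengths, is

$$X_{n+1}^{(i)}=X_n^{(i)}-\frac{a_n}{c_n}\operatorname{sign}(Z_{n,i}-Z_{n,0}),\qquad i=1,\dots,q. \tag{1.1}$$

For $q=1$ he showed that the growth condition can then be dropped. For general $q$ his Theorem (8.4) contains the following result. We call $R$ *coercive* if $R(x)\to+\infty$ as $\|x\|\to\infty$, and write $DR$ and $D_2R$ for the gradient and the Hessian.

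**(1.2) Theorem** (Fabian). *Let $R$ be coercive with bounded Hessian, let the errors be independent with a common bounded continuous density, and let*

$$c_n\to0,\qquad \sum a_n=\infty,\qquad \sum a_nc_n^2<\infty,\qquad \sum a_n^2/c_n^2<\infty. \tag{1.2.1}$$

*Then $R(X_n)$ converges with probability one to a critical value of $R$.*

His Theorem (8.5), which is meant to cover polynomials of every degree, relaxes the bound on the Hessian. Its conclusion, however, allows $R(X_n)\to\infty$. We ask whether this alternative really occurs, and whether a better design or another way of bounding the steps would exclude it.

Later convergence results for unbounded Hessians mostly use the condition $\|D_2R\|\le L_0+L_1\|DR\|$ of Zhang, He, Sra and Jadbabaie ([18], 2020), or its extensions [11]. Sign methods are treated under it in [3], [9], and clipped and normalized difference methods in [12]. Stability can also be enforced by restarts [2].

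Several negative results are known. Karimireddy, Rebjock, Stich and Jaggi ([7], 2019) showed that sign descent can fail for a nonsmooth function or for unfavourable gradient noise. Patel and Berahas ([13], 2024) constructed functions on which gradient descent with diminishing gains diverges. Lauand and Meyn ([10], 2026) showed that the one-observation simultaneous perturbation method can diverge on a quadratic. In the last two results the update is not bounded by a fixed multiple of the gain. In our examples it is so bounded, the function is smooth, and the errors may be normal.

We take $a_n=an^{-\alpha}$ and $c_n=cn^{-\kappa}$ subject to (1.2.1), and errors as in Theorem (1.2) with an everywhere positive density. Under these assumptions we prove three things.

First, no finite design removes the need for a growth condition when $q\ge3$. Take any bounded rule that computes the step from the current observations on a fixed finite design and descends steep linear trends (Definition (2.3)). There is a polynomial, strongly convex along every line through its minimum, on which the rule escapes to infinity with positive probability from every starting point (Theorem (4.1)). This covers signs of one-sided or central differences, Fabian's Latin square, normalized and clipped slope estimates, and the sign version of Spall's method [17].

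Secondly, it is the finiteness of the design that causes the failure. For $\alpha=1$, one comparison per step in a direction drawn uniformly from a ball gives convergence on all these polynomials (Theorem (5.5)).

Thirdly, we determine the limits of the sign method itself. For $0\le p\le1$, say that $R$ satisfies $(G_p)$ if it is coercive and, for some $K$ and all large $\|x\|$,

$$\|D_2R(x)\|\le K\,\|DR(x)\|\,\min\{\|x\|^p,\ \|DR(x)\|\}. \tag{$G_p$}$$

For coercive functions whose gradient stays away from zero near infinity, $(G_0)$ is the condition of [18]. For $q\ge2$, the sign method converges on all functions satisfying $(G_p)$ if and only if

$$p<p^*=\frac{\kappa}{1-\alpha+\kappa}$$

(Theorem (6.2)). It converges on all coercive convex polynomials if and only if $q\le2$ or $\alpha=1$ (Theorem (6.3)). In every other case it can escape to infinity on a strongly convex polynomial.

Section 2 gives the assumptions, and section 3 a criterion for escape. Finite designs are treated in section 4, the positive results in section 5, and the examples for the sign method in section 6. Section 7 discusses the scope of the results.

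## 2. Notations and basic assumptions

The function $R$ is always twice continuously differentiable, and $X_1$ is a fixed point. The letters $C,k$ denote positive constants which may change from line to line. We write $A\asymp A'$ if $A/A'$ lies between two such constants. The symbol $\mathbf E_n$ denotes conditional expectation given the first $n-1$ steps. The next two assumptions hold everywhere, except that (2.1) is dropped in (7.2).

**(2.1) Assumption.** $a_n=an^{-\alpha}$ and $c_n=cn^{-\kappa}$, where $a,c,\kappa>0$ and

$$\alpha\le1,\qquad \alpha+2\kappa>1,\qquad \alpha-\kappa>\tfrac12 .$$

This is (1.2.1) for power sequences. Put

$$\gamma_n=a_n/c_n,\qquad \varepsilon_n=\gamma_n/c_n,\qquad S_n=\gamma_1+\dots+\gamma_{n-1}.$$

Since $\kappa<\frac12$, we have $0<\alpha-2\kappa<1$. Hence

$$\varepsilon_n\to0,\qquad c_n/c_{n+1}=1+o(\varepsilon_n),\qquad S_n\to\infty,\qquad c_n\asymp S_n^{-p^*}. \tag{2.1.1}$$

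Also $0<p^*\le1$, with $p^*=1$ exactly when $\alpha=1$.

**(2.2) Assumption.** An observation at $x$ equals $R(x)+\xi$. The errors $\xi$ are independent and have a common density which is bounded, continuous and everywhere positive.

No moments are required. For two independent errors put $\psi(y)=\mathbf E\operatorname{sign}(y+\xi-\xi')$. This function is odd, increasing and continuously differentiable, it tends to $1$ at $+\infty$, and

$$\psi(y)\asymp\min(y,1)\qquad(y>0). \tag{2.2.1}$$

**(2.3) Definition.** A *finite scheme* has a design of distinct points $y_1,\dots,y_J\in E_q$. At step $n$ it takes the vector $Z_n$ of observations at the points $X_n+c_ny_j$ and puts

$$X_{n+1}=X_n-\gamma_nY_n,\qquad Y_n=\varphi_n(Z_n,U_n).$$

The $U_n$ are auxiliary random elements, independent of each other and of the errors. The $\varphi_n$ are measurable and $\|\varphi_n\|\le B$. We require constants $\delta,\eta,L>0$ such that, for all $n$, all real $b$ and all $g\in E_q$ with $\|g\|\ge L$,

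$$\max_j|z_j-b-\langle g,y_j\rangle|\le\eta\|g\|\quad\Longrightarrow\quad\langle\mathbf E\varphi_n(z,U_n),g\rangle\ge\delta\|g\|. \tag{2.3.1}$$

Thus, if the data are close to a steep linear function, the mean step goes down that function. For other data the bounded rule is arbitrary. Note that $\delta\le B$ and $J\ge2$.

**(2.4) Examples.** The sign method has the design $0,e_1,\dots,e_q$. Under the hypothesis of (2.3.1), its $i$-th sign agrees with that of $g^{(i)}$ unless $|g^{(i)}|\le2\eta\|g\|$. The inner product in (2.3.1) is therefore at least $(1-4q\eta)\|g\|$, and we may take $\eta=1/(8q)$, $\delta=\frac12$.

More generally, let $\hat g(z)$ be a linear estimate of the slope which is exact for affine functions. The hypothesis of (2.3.1) gives $\|\hat g-g\|\le C\eta\|g\|$. Hence the coordinatewise sign of $\hat g$, the vector $\hat g/\|\hat g\|$ and the vector $\hat g/\max(1,\|\hat g\|)$ all define finite schemes.

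So does $U\operatorname{sign}(z_U-z_{-U})$, with $U$ uniform on the design $\{-1,1\}^q$. Here the inner product is at least $\mathbf E|\langle U,g\rangle|-2\eta\|g\|\ge(q^{-1/2}-2\eta)\|g\|$.

**(2.5) Definition.** The *ball method* draws $U_n$ uniformly from the unit ball, takes observations $Z_n$ at $X_n$ and $Z_n'$ at $X_n+c_nU_n$, and puts

$$X_{n+1}=X_n-\gamma_nU_n\operatorname{sign}(Z'_n-Z_n).$$

This is a variant of known comparison methods with random directions; see [15].

**(2.6) Definition.** A method *converges on $R$* if, for every $X_1$, with probability one $X_n$ is bounded and $R(X_n)$ tends to a critical value. It *escapes on $R$* if, for every $X_1$,

$$P\{\liminf\|X_n\|/S_n>0\}>0.$$

If $R$ is coercive with a single critical point $\Theta$, convergence means $X_n\to\Theta$. Escape is divergence at the greatest possible order of speed, since always $\|X_n\|=O(S_n)$.

## 3. A criterion for escape

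Fix a finite scheme and a function $R$, and put $\sigma=\delta/16$. Let $f_n^1,\dots,f_n^I$ be continuous functions on $E_q$, and put

$$T_n=\{x;\ \|x\|\le2BS_n,\ f_n^i(x)\le1\text{ for all }i\},\qquad \Delta f^i=f_{n+1}^i(X_{n+1})-f_n^i(X_n).$$

For each $i$ let $(\theta_n^i)$ be one of the sequences $(\gamma_n)$, $(\varepsilon_n)$.

**(3.1) Theorem.** *Suppose that there is $K\ge1$ such that, for all large $n$, all $i$ and every position $X_n\in T_n$,*

$$|\Delta f^i|\le K\theta_n^i,\qquad\text{and}\qquad \mathbf E_n\Delta f^i\le-\theta_n^i/K\ \text{ if }f_n^i(X_n)>0. \tag{3.1.1}$$

*Suppose also that there are points $x_n$ such that, for every $C$ and all large $n$,*

$$\|x_n\|\le4\sigma S_n,\qquad f_n^i(x)\le0\ \text{ for all }i\text{ whenever }\|x-x_n\|\le C\gamma_n. \tag{3.1.2}$$

*Then for every $X_1$, with positive probability, $X_n\in T_n$ for all large $n$.*

**Proof.** (i) We show that, for every large $N$, the process can reach a small neighbourhood of $x_N$ at time $N$. Put $r_n=\|X_n-x_N\|$. Choose $g$ of length $L$ in the direction of $X_n-x_N$, or in any direction if $r_n=0$.

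By (2.2), $Z_n$ satisfies the hypothesis of (2.3.1) for this $g$ with positive conditional probability. Hence, with positive probability, $\langle Y_n,X_n-x_N\rangle\ge\delta r_n$ for all $n<N$. On this event

$$r_{n+1}^2\le r_n^2-2\delta\gamma_nr_n+B^2\gamma_n^2 .$$

If $r_n\ge B^2\gamma_n/\delta$, then $r_{n+1}\le r_n-\delta\gamma_n/2$. Otherwise $r_{n+1}\le K_0\gamma_n$, where $K_0=B+B^2/\delta$. Therefore

$$r_N\le\max\Big\{r_1-\tfrac\delta2S_N,\ \max_{m<N}\big[K_0\gamma_m-\tfrac\delta2(S_N-S_{m+1})\big]\Big\}.$$

We have $r_1\le\|X_1\|+\delta S_N/4$. So for large $N$ the first term and the terms with $m\le N/2$ are negative, and $r_N\le2K_0\gamma_N$.

(ii) Now start at time $N$ from any point within $2K_0\gamma_N$ of $x_N$. We use an exponential drift estimate of the kind given by Hajek [6]. Let $\tau$ be the first $n\ge N$ with $X_n\notin T_n$. The bound $\|X_n\|\le2BS_n$ holds automatically. Thus $\tau<\infty$ implies $f_\tau^i(X_\tau)>1$ for some $i$.

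Fix $i$ and write $\zeta_n=f_n^i(X_n)$, $\theta_n=\theta_n^i$. For $m\ge N$ put $\lambda=1/(K^3\theta_m)$. We have $e^y\le1+y+y^2$ for $|y|\le1$. Hence, if $m\le n<\tau$ and $\zeta_n>0$,

$$\mathbf E_ne^{\lambda(\zeta_{n+1}-\zeta_n)}\le1-\lambda\theta_n/K+\lambda^2K^2\theta_n^2\le1 .$$

On the event $\{m<\tau,\ \zeta_m\le0\}$, consider $e^{\lambda\zeta_n}$ for $n\ge m+1$, stopped at $\tau$ or as soon as $\zeta_n\le0$. It is a supermartingale with initial value at most $e$. It therefore exceeds $e^\lambda$ with probability at most $e^{1-\lambda}$.

By (3.1.2), $\zeta_N\le0$. Decomposing according to the last $m<\tau$ with $\zeta_m\le0$, we obtain

$$P\{\tau<\infty\}\le\sum_i\sum_{m\ge N}\exp\Big(1-\frac1{K^3\theta_m^i}\Big). \tag{3.1.3}$$

Each $\theta_m^i$ is a constant times a negative power of $m$, so the right side tends to zero as $N\to\infty$. Together with (i) this proves the theorem. ∎

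## 4. Methods with a finite design

**(4.1) Theorem.** *Let $q\ge3$ and let (2.1) and (2.2) hold. Every finite scheme escapes on some polynomial $R$ such that*

$$R(0)=0,\qquad DR(0)=0,\qquad\frac{d^2}{d\tau^2}R(\tau x)\ge2\|x\|^2\quad\text{for all }\tau,x. \tag{4.1.1}$$

*The polynomial depends only on the design and on $B,\delta,\eta,p^*$.*

**Remark.** By (4.1.1), $R(x)\ge\|x\|^2$ and $\langle DR(x),x\rangle\ge2\|x\|^2$. So $R$ is coercive and $0$ is its only critical point.

We shall make the values of $R$ on the design imitate a valley which slopes down towards infinity. The imitation is built from a homogeneous polynomial, so it persists as $c_n\to0$.

Choose a unit vector $\theta$ not parallel to any $y_i-y_j$, $i\ne j$. Let $\pi$ be the orthogonal projection onto $V=\theta^\perp$. The points $\pi y_j$ are then distinct. Put $m=2J-1$.

**(4.2) Lemma.** *There exist $u\in V$, numbers $r>0$ and $0<\beta\le\delta r/(8B)$, a homogeneous polynomial $F$ of degree $m$ on $V$, and a real function $b$ on $V$, such that*

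$$\big|F(u+h+\pi y_j)-b(h)-\langle h-\beta\theta,y_j\rangle\big|\le\tfrac14\eta\|h\| \tag{4.2.1}$$

*for all $j$ and all $h\in V$ with $\|h\|\le r$.*

**Proof.** Put $v_j=u+\pi y_j$. For $i\ne j$, the vectors $v_i,v_j$ are linearly dependent only when $u$ lies on a certain line. Since $\dim V\ge2$, we can choose $u$ outside these lines and so large that

$$\|y_j\|^2+m\|y_j\|\le\tfrac18\eta\|v_j\|\qquad\text{for all }j.$$

For $0\le\beta\le1$ define

$$F_j=-\frac{\|u\|^2}m-\beta\langle\theta,y_j\rangle,\qquad g_j=\pi y_j-u-\frac{\|\pi y_j\|^2+m\beta\langle\theta,y_j\rangle}{\|v_j\|^2}\,v_j .$$

Then $\|g_j-(\pi y_j-u)\|\le\eta/8$. Moreover $\langle g_j,v_j\rangle=mF_j$, which is Euler's relation for degree $m$.

For $i\ne j$ choose a linear form $\ell_{ij}$ on $V$ with $\ell_{ij}(v_i)=0$ and $\ell_{ij}(v_j)=1$. The product $\Pi_j=\prod_{i\ne j}\ell_{ij}^2$ has degree $m-1$. Put

$$F(v)=\sum_j\Pi_j(v)\,\big\langle g_j-F_jD\Pi_j(v_j),\,v\big\rangle .$$

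At $v_j$ all summands except the $j$-th vanish together with their gradients. Since $\Pi_j(v_j)=1$ and $\langle D\Pi_j(v_j),v_j\rangle=m-1$, we get $F(v_j)=F_j$ and $DF(v_j)=g_j$.

Take $b(h)=-\|u\|^2/m-\langle u,h\rangle$. By Taylor's theorem, for $\|h\|\le1$ the left side of (4.2.1) is at most $\eta\|h\|/8+C\|h\|^2$. The coefficients of $F$ are affine in $\beta$, so $C$ can be chosen independently of $\beta\in[0,1]$. It remains to choose first $r$ and then $\beta$ small enough. ∎

**(4.3) Proof of Theorem (4.1).** Let $l\ge0$ be the integer with $mp^*-1\le l<mp^*$. Put

$$t=\langle\theta,x\rangle,\qquad W(x)=t^lF(\pi x),\qquad R(x)=\|x\|^2+t^s\,(1+W+W^2),$$

where $s\ge4$ is even. The polynomial $W$ is homogeneous of degree $d=l+m$. Hence

$$\frac{d^2}{d\tau^2}R(\tau x)=2\|x\|^2+t^s\tau^{s-2}Q\big(\tau^dW(x)\big),$$

where

$$Q(w)=s(s-1)+(s+d)(s+d-1)\,w+(s+2d)(s+2d-1)\,w^2 .$$

As $s\to\infty$, the coefficients of $Q/s^2$ tend to those of $1+w+w^2$. Fix $s$ so large that $Q$ has negative discriminant. Then (4.1.1) holds.

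We apply Theorem (3.1) with

$$h=\frac{\pi x}{c_n}-u,\qquad f_n^1=\frac{2\|h\|^2}{r^2}-1,\qquad f_n^2=\sigma S_n-t+\frac{c_n\|h\|^2}{2\beta}.$$

On $T_n$ we have $\|h\|\le r$ and $\sigma S_n-1\le t\le\|x\|\le2BS_n$. In particular $c_n\asymp t^{-p^*}$. All the estimates below are uniform on $T_n$ as $n\to\infty$.

Put $\lambda=t^{s+l}c_n^m$. By the choice of $l$ and $s$,

$$t^lc_n^m\to0,\qquad t^{s-1}c_n\to\infty,\qquad\frac{\lambda}{t^{s-1}c_n}\asymp t^{\,l+1-mp^*+p^*}\to\infty .$$

At the points $x+c_ny_j$, therefore, $W$ tends to zero. The function $\|x\|^2+t^s$ differs there from its value at $x$ by $O(t^{s-1}c_n)=o(\lambda)$. By the homogeneity of $F$,

$$R(x+c_ny_j)=\|x\|^2+t^s+\lambda\big[F(u+h+\pi y_j)+o(1)\big]. \tag{4.3.1}$$

Let $g=\lambda(h-\beta\theta)$. Since $h\perp\theta$, we have $\|g\|\ge\lambda\max(\|h\|,\beta)\to\infty$. By (4.2.1), for large $n$ the values (4.3.1) lie within $\eta\|g\|/2$ of $b'+\langle g,y_j\rangle$, where $b'$ does not depend on $j$.

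With probability tending to one, all $J$ errors are smaller than $\eta\|g\|/2$ in absolute value. As $Y_n$ is bounded, (2.3.1) gives, for large $n$ and $X_n\in T_n$,

$$\langle\mathbf E_nY_n,\,h-\beta\theta\rangle\ge\tfrac\delta2\max(\|h\|,\beta). \tag{4.3.2}$$

By (2.1.1), one step changes $h$ by $-\varepsilon_n\pi Y_n+o(\varepsilon_n)$. It changes $t$ by $-\gamma_n\langle\theta,Y_n\rangle$. Using $c_n\varepsilon_n=\gamma_n$, we find

$$\Delta f^1=\varepsilon_n\big[-4r^{-2}\langle Y_n,h\rangle+o(1)\big],\qquad \Delta f^2=\gamma_n\big[\sigma-\beta^{-1}\langle Y_n,h-\beta\theta\rangle+o(1)\big].$$

If $f_n^1>0$, then $\|h\|>r/2$, and (4.3.2) gives

$$\langle\mathbf E_nY_n,h\rangle\ge\delta r/4-B\beta\ge\delta r/8 .$$

It also gives $\mathbf E_n\Delta f^2\le\gamma_n[\sigma-\delta/2+o(1)]$ everywhere on $T_n$. Thus (3.1.1) holds with $\theta^1_n=\varepsilon_n$ and $\theta_n^2=\gamma_n$.

Finally, take $x_n=2\sigma S_n\theta+c_nu$. Within distance $C\gamma_n$ of $x_n$ we have $h=o(1)$ and $t=2\sigma S_n+o(1)$, so (3.1.2) holds. Since $\|x\|\ge\sigma S_n-1$ on $T_n$, the scheme escapes. ∎

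## 5. Convergence theorems

We use the following theorem of Robbins and Siegmund [14]. Let $V_n,\rho_n,\rho_n'$ be non-negative adapted random variables with $\mathbf E_nV_{n+1}\le V_n+\rho_n-\rho_n'$. Then, almost surely on the event $\{\sum\rho_n<\infty\}$, the sequence $V_n$ has a finite limit and $\sum\rho'_n<\infty$.

Put $G_n=\|DR(X_n)\|$, and let $H_n$ be the maximum of $\|D_2R\|$ on the ball of radius $c_n$ about $X_n$. Fix $s>0$ so small that $\sum(a_nc_n^2+\gamma_n^2)n^{2s}<\infty$.

**(5.1) Lemma.** *Let $R$ be coercive, and consider the sign method or the ball method. Suppose that for every $X_1$, with probability one,*

$$c_nH_n=o(G_n)\quad\text{and}\quad H_n=O(G_n^2)$$

*along those $n$ for which $H_n>n^s$. Then the method converges on $R$.*

**Proof.** Put $\chi(y)=\min(c_ny^2,y)$ for $y\ge0$. For $0\le\tau\le1$ we have $\tau^2\chi(y)\le\chi(\tau y)\le\tau\chi(y)$.

Let $\|v\|\le1$ and $y=\langle DR(X_n),v\rangle$. Then $R(X_n+c_nv)-R(X_n)=c_n(y+y')$ with $|y'|\le c_nH_n$. If $|y|\ge2c_nH_n$, then

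$$y\,\psi(c_n(y+y'))\ge|y|\,\psi(c_n|y|/2).$$

Otherwise both sides are at most $2c_nH_n\psi(3c_n^2H_n)$ in absolute value. In either case (2.2.1) yields

$$y\,\psi(c_n(y+y'))\ge k\chi(|y|)-C\chi(c_nH_n).$$

For the sign method, sum this over $v=e_1,\dots,e_q$; one of these vectors has $|y|\ge G_n/\sqrt q$. For the ball method, average it over the ball; a fixed fraction of the ball has $|y|\ge G_n/2$. As soon as $\sqrt q\,\gamma_n\le c_n$, Taylor's theorem gives

$$\mathbf E_nR(X_{n+1})\le R(X_n)-2k\gamma_n\chi(G_n)+C\gamma_n\chi(c_nH_n)+C\gamma_n^2H_n . \tag{5.1.1}$$

Let $\rho_n$ be the positive part of $\gamma_n[C\chi(c_nH_n)+C\gamma_nH_n-k\chi(G_n)]$. We always have

$$\rho_n\le C(a_nc_n^2H_n^2+\gamma_n^2H_n). \tag{5.1.2}$$

So the sum of $\rho_n$ over the indices with $H_n\le n^s$ is finite.

Along the other indices $\chi(c_nH_n)=o(\chi(G_n))$. Also $\gamma_nH_n=\varepsilon_nc_nH_n$ is both $o(G_n)$ and $o(c_nG_n^2)$, hence $o(\chi(G_n))$. Thus $\rho_n=0$ for all but finitely many of these indices.

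Apply the Robbins–Siegmund theorem to $R(X_n)-\min R$. With probability one $R(X_n)$ has a finite limit and $\sum\gamma_n\chi(G_n)<\infty$. Then $X_n$ is bounded, so $\gamma_n\chi(G_n)=a_nG_n^2$ for large $n$. Since $\sum a_n=\infty$, some subsequence of $X_n$ tends to a critical point. ∎

**(5.2) Lemma.** *Let $R$ satisfy $(G_p)$, and suppose that $c_n\|X_n\|^p\to0$ with probability one for every $X_1$. Then the hypothesis of Lemma (5.1) holds.*

**Proof.** Along the indices with $H_n>n^s$ we have $\|X_n\|\to\infty$. Let $G_n'$ be the maximum of $\|DR\|$ on the ball defining $H_n$. By $(G_p)$,

$$c_nH_n\le2Kc_n\|X_n\|^pG_n'=o(G_n'),\qquad H_n\le K(G_n')^2 .$$

Since $G_n'\le G_n+c_nH_n$, eventually $G_n'\le2G_n$. ∎

**(5.3) Theorem.** *Under (2.1) and (2.2), the sign method converges on every $R$ satisfying $(G_p)$ with $p<p^*$.*

**Proof.** We have $c_n\|X_n\|^p=O(S_n^{p-p^*})\to0$, so the two lemmas apply. ∎

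The next lemma lets us apply this to convex polynomials. The quadratic lower bound obtained in its proof is known; see [16] for an effective version.

**(5.4) Lemma.** *A coercive convex polynomial of degree $d$ has a single critical point and satisfies $(G_p)$ with $p=\max(0,1-4/d)$. If $q\le2$, it satisfies $(G_0)$.*

**Proof.** We may assume that $\min R=R(0)=0$. Let $R_2,\dots,R_d$ be the homogeneous parts of $R$. The function $R$ is non-decreasing on rays from $0$, and all norms on the polynomials of degree at most $d$ in one variable are equivalent. Hence

$$R(x)=\max_{0\le\tau\le1}|R(\tau x)|\asymp\sum_j|R_j(x)| .$$

It follows that $R(2x)\le CR(x)$. By coercivity it also follows that $R$ vanishes only at $0$, so $0$ is the only critical point.

Let $m\ge2$ be the least degree of $R$ on a line through $0$. Then $\sum_{j\ge m}|R_j|$ is positive on the unit sphere. So for large $\|x\|$, using convexity,

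$$R(x)\ge k\|x\|^m,\qquad G:=\|DR(x)\|\ge R(x)/\|x\|\ge k\|x\|^{m-1}.$$

Convexity also gives

$$0\le R(x+h)\le\tfrac12R(2x)+\tfrac12R(2h). \tag{5.4.1}$$

For $\|h\|\le R(x)^{1/d}$ the right side is at most $CR(x)$. By the equivalence of norms on polynomials, after rescaling this ball,

$$\|D_2R(x)\|\le CR(x)^{1-2/d}\le CG\|x\|^{1-4/d}.$$

Since $G\ge k\|x\|$, the first assertion follows.

The second assertion is obvious for $q=1$. For $q=2$ choose orthogonal coordinates $x=(v,w)$ such that $R(v,0)$ has degree $m$. The inequality $0\le R(v,w)\le\frac12R(2v,0)+\frac12R(0,2w)$ shows that $R$ has degree $m$ in $v$. It also shows that the coefficient of $v^m$ is a bounded polynomial in $w$, hence a constant.

The polynomial $w'\mapsto\partial_wR(v,w')$ therefore has coefficients $O(\|x\|^{m-1})=O(G)$. It is $O(G)$ on $[-1,1]$ and, being monotone, also between $0$ and $w$. These two sets form an interval of length at least $2$ containing $w$. Hence $\partial_w^2R(x)=O(G)$.

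For $h$ on the $v$-axis with $\|h\|\le\|x\|$, the right side of (5.4.1) is $O(R(x))$. Hence $\partial_v^2R(x)=O(R(x)/\|x\|^2)=O(G)$. The Hessian is positive semidefinite, so its norm is at most its trace, which is $O(G)$. ∎

**(5.5) Theorem.** *Assume (2.1) and (2.2). Let $R$ be coercive, with $\langle DR(x),x-\Theta\rangle>0$ for all $x\ne\Theta$. Then the ball method converges to $\Theta$ in each of the following cases:*

*(i) $\alpha=1$ and $\|D_2R\|$ has at most polynomial growth;*

*(ii) $R$ satisfies $(G_1)$.*

*In particular, it converges on all polynomials satisfying (4.1.1) if $\alpha=1$. It converges on all coercive convex polynomials for all gains allowed by (2.1).*

**Proof.** Let $\Theta=0$ and $X_n=x$. Put

$$\Psi(v)=\psi\big(R(x+c_nv)-R(x)\big),\qquad\Phi(v)=\tfrac12(1-\|v\|^2).$$

The mean step is $-\gamma_n\mu$, where $\mu=\mathbf E[U\Psi(U)]$ and $U$ is uniform on the unit ball. We integrate by parts, as is usual for smoothed gradient estimates [5]. Since $D\Phi(v)=-v$ and $\Phi$ vanishes on the sphere,

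$$\mu=\mathbf E[\Phi(U)D\Psi(U)].$$

The vector $D\Psi(v)$ is a non-negative multiple of $DR(x+c_nv)$, so $\langle D\Psi(v),x+c_nv\rangle\ge0$. A second integration by parts gives

$$\langle\mu,x\rangle\ge-c_n\mathbf E\big[\Phi(U)\langle D\Psi(U),U\rangle\big]=c_n\mathbf E\big[\Psi(U)\,(q\Phi(U)-\|U\|^2)\big]\ge-qc_n .$$

Consequently

$$\mathbf E_n\|X_{n+1}\|^2\le\|X_n\|^2+2qa_n+\gamma_n^2 .$$

Let $\nu>(1-\alpha)/2$. The Robbins–Siegmund theorem, applied to $n^{-2\nu}\|X_n\|^2$, shows that $\|X_n\|=O(n^\nu)$ with probability one.

In case (i), $\nu$ may be arbitrarily small. So $H_n\le n^s$ for large $n$, and Lemma (5.1) applies. In case (ii), the inequality $\alpha+2\kappa>1$ allows $\nu<\kappa$. Then $c_n\|X_n\|\to0$, and Lemmas (5.2) and (5.1) apply. The last two assertions follow from the remark after Theorem (4.1) and from Lemma (5.4). ∎

## 6. The limits of the sign method

**(6.1)** Both examples in this section have a narrow valley oblique to the axes. The second coordinate of the process keeps it slightly to one side of the valley floor. There the first difference has a constant sign, which drives the process up the valley. Oscillation across an oblique valley also underlies the nonsmooth example in [7].

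Here $\delta=\frac12$ and $\sigma=\frac1{32}$. Put

$$t=-x^{(1)},\qquad u=x^{(1)}-2x^{(2)},\qquad v=u/c_n,\qquad A_i=R(x+c_ne_i)-R(x).$$

At $X_n=x$ we have $\mathbf E_nY_n^{(i)}=\psi(A_i)$. Fix $A>0$ with $\psi(A)\ge\frac34$. In Theorem (3.1) we shall use

$$f_n^1=\sigma S_n-t,\qquad f_n^2=4(v-1)-1,\qquad f_n^3=4(1-v)-1 .$$

On $T_n$ we then have $t\asymp S_n$ and $\frac12\le v\le\frac32$. One step changes $t$ by $\gamma_nY_n^{(1)}$ and changes $v$ by $\varepsilon_n(2Y_n^{(2)}-Y_n^{(1)})+o(\varepsilon_n)$. So (3.1.1) holds for these three functions provided that, on $T_n$ and for large $n$,

$$A_1\ge A;\qquad A_2\ge A\ \text{ if }v<\tfrac34;\qquad A_2\le-A\ \text{ if }v>\tfrac54 . \tag{6.1.1}$$

We shall use the identities

$$(u+c_n)^2-u^2=(2v+1)c_n^2,\qquad(u-2c_n)^2-u^2=4(1-v)c_n^2 . \tag{6.1.2}$$

**(6.2) Theorem.** *Assume (2.1) and (2.2), and let $q\ge2$, $0\le p\le1$. The sign method converges on all functions satisfying $(G_p)$ if and only if $p<p^*$. More precisely, the function*

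$$R=t^2+M(1+t^2)^{(1+p^*)/2}u^2+u^4+\sum_{i\ge3}(x^{(i)})^2 \tag{6.2.1}$$

*satisfies $(G_{p^*})$ and has a single critical point, and the method escapes on it when $M$ is large. For $\alpha=1$ it is a polynomial of degree four.*

**Proof.** By Theorem (5.3), only the assertions on (6.2.1) need proof. Write $\Lambda(t)=M(1+t^2)^{(1+p^*)/2}$. We have

$$\partial_tR=2t+\Lambda'u^2,\qquad\partial_uR=2\Lambda u+4u^3 .$$

In each expression the two terms have the same sign. Hence $G=\|DR\|\ge k(\|x\|+\Lambda|u|+|u|^3)$, and $0$ is the only critical point. Since $\Lambda''$ is bounded and $|\Lambda'|\le C\Lambda$, for $\|x\|\ge1$ we get

$$\|D_2R\|\le C(1+u^2+\Lambda|u|+\Lambda)\le C(G+\|x\|^{1+p^*})\le C\|x\|^{p^*}G .$$

Also $\|x\|^{p^*}\le CG$, and $R$ is clearly coercive. This proves $(G_{p^*})$.

On $T_n$, for large $n$, we have $tc_n\ge t^{p^*}c_n\ge k_0$, where $k_0>0$ does not depend on $M$. Hence $\Lambda c_n^2\ge Mk_0\,tc_n$. Since $\Lambda(t-c_n)/\Lambda(t)\to1$ and $2v+1\ge2$, the first identity in (6.1.2) gives, for $Mk_0>2$,

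$$A_1\ge\Lambda c_n^2-2tc_n\ge(Mk_0-2)k_0 .$$

By the second identity, $A_2$ has the sign of $1-v$. Moreover $|A_2|\ge\Lambda c_n^2\ge Mk_0^2$ when $|v-1|>\frac14$. So (6.1.1) holds for large $M$.

The points $x_n$ with $t=2\sigma S_n$, $u=c_n$ and all further coordinates zero satisfy (3.1.2). Theorem (3.1) completes the proof. ∎

**(6.3) Theorem.** *Assume (2.1) and (2.2). The sign method converges on every coercive convex polynomial in $q$ variables if and only if $q\le2$ or $\alpha=1$. If $q\ge3$ and $\alpha<1$, it escapes on a strongly convex polynomial.*

The example needs a valley with the same effect as that of (6.2.1), but convex. The following lemma supplies it.

**(6.4) Lemma.** *Let $m\ge6$ be even and $\beta=m^{-6}$. Then the polynomial*

$$P(w,z,u)=w^m+z^m+z^{m+2}+u^{(m^2-4)/2}+\beta\,(w^{m-2}z^2+z^mu^{m-2})+\beta^2w^{m-4}z^4u^2$$

*is convex.*

**Proof.** By continuity it suffices to examine the Hessian where $wzu\ne0$. All exponents are even, so all seven terms are positive there. Call the variables $y_1,y_2,y_3$, and let $P_i$ be the sum of the terms containing $y_i$.

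The three mixed monomials are weighted geometric means:

$$w^{m-2}z^2=(w^m)^{\frac{m-2}m}(z^m)^{\frac2m},\qquad z^mu^{m-2}=(z^{m+2})^{\frac m{m+2}}\big(u^{(m^2-4)/2}\big)^{\frac2{m+2}},$$

$$w^{m-4}z^4u^2=(w^{m-2}z^2)^{\frac{m-4}{m-2}}(z^mu^{m-2})^{\frac2{m-2}} .$$

Let $T$ be a mixed term of $P$, and let $y_i,y_j$ be two of its variables. In the corresponding identity, each monomial on the right contains $y_i$ or $y_j$, and its coefficient in $P$ is $1/\beta$ times that of $T$. Hence $T\le\beta\max(P_i,P_j)$. Trivially $T\le\min(P_i,P_j)$. Therefore

$$T\le\sqrt{\beta P_iP_j}. \tag{6.4.1}$$

For a term $T$ with exponents $\nu_1,\nu_2,\nu_3$, the second derivative in the direction $(y_1h_1,y_2h_2,y_3h_3)$ is

$$T\Big(\sum_i\nu_i(\nu_i-1)h_i^2+2\sum_{i<j}\nu_i\nu_jh_ih_j\Big).$$

Summed over all terms, the diagonal part is at least $2\sum P_ih_i^2$. There are five off-diagonal summands in all. By (6.4.1), each is at most $m^2\sqrt\beta\sum P_ih_i^2$ in absolute value. Since $5m^2\sqrt\beta=5/m<2$, the total is non-negative. ∎

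**(6.5) Proof of Theorem (6.3).** If $q\le2$ or $\alpha=1$, convergence follows from Lemma (5.4) and Theorem (5.3).

Let $q\ge3$ and $\alpha<1$, so that $p^*<1$. Choose an even $m$ with

$$\frac8{m+1}<1-p^*. \tag{6.5.1}$$

Then $m\ge8$. With $t,u$ as in (6.1), put $z=x^{(3)}$, $w=t-z$ and

$$R=P(w,z,u)+w^2+z^2+u^2+\sum_{i\ge4}(x^{(i)})^2 .$$

The linear change of variables is invertible, so $R$ is strongly convex.

Put $\nu=(m-1)/(m+1)$. To the three functions in (6.1) add

$$f_n^4=z-2|t|^\nu,\qquad f_n^5=\tfrac12|t|^\nu-z .$$

On $T_n$, and within distance $O(c_n)$ of it, we have

$$z\asymp t^\nu,\qquad w=t(1+o(1)),\qquad u=O(c_n),\qquad c_n\asymp t^{-p^*}.$$

Differentiating term by term in the variables $w,z,u$, we find there

$$\partial_wR=mt^{m-1}+o(t^{m-1}),\qquad\partial_zR=(m+2)z^{m+1}+o(t^{m-1}). \tag{6.5.2}$$

Increasing $x^{(3)}$ increases $z$ and decreases $w$ by the same amount. Hence

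$$A_3=c_nt^{m-1}\big[(m+2)(z/t^\nu)^{m+1}-m+o(1)\big].$$

Now $c_nt^{m-1}\to\infty$. So for large $n$ we have $A_3\ge A$ when $f_n^4>0$, and $A_3\le-A$ when $f_n^5>0$. One step changes $z$ by $-\gamma_nY_n^{(3)}$ and changes $t^\nu$ by $o(\gamma_n)$. Thus $f^4$ and $f^5$ satisfy (3.1.1).

It remains to verify (6.1.1). The last term of $P$ is $\Lambda u^2$, where

$$\Lambda=\beta^2w^{m-4}z^4\asymp t^{\,m-8/(m+1)} .$$

By (6.5.1), $\Lambda c_n^2/(c_nt^{m-1})\to\infty$, and in particular $\Lambda c_n^2\to\infty$.

Every term of $R$ is non-decreasing in $|u|$. By (6.1.2), therefore, $A_2$ has the sign of $1-v$, and $|A_2|\ge\Lambda c_n^2$ when $|v-1|>\frac14$.

To estimate $A_1$, first increase $u$ by $c_n$, which raises $R$ by at least $2\Lambda c_n^2$. Then decrease $w$ by $c_n$, which by (6.5.2) changes $R$ by $O(c_nt^{m-1})=o(\Lambda c_n^2)$. Hence $A_1\to\infty$, and (6.1.1) holds.

The points $x_n$ with $t=2\sigma S_n$, $u=c_n$, $z=t^\nu$ and all further coordinates zero satisfy (3.1.2). By Theorem (3.1), the method escapes. ∎

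## 7. Concluding remarks

**(7.1) The probability of escape.** For a given starting point we have proved only that this probability is positive, and it may be very small. If the process is started at time $N$ from $x_N$, which amounts to shifting the index in the gains, then (3.1.3) shows that the probability tends to one as $N\to\infty$.

**(7.2) Irregular gains.** The negative results do not extend to all sequences satisfying (1.2.1). Divide the indices into blocks beginning at $N_1<N_2<\cdots$. In the $j$-th block take $a_n$ and $c_n$ constant, with the $a_n$ summing to one and with $c_n^2+\varepsilon_n\le2^{-j}\exp(-S_{N_j})$. Writing $S=S_{N_j}$, we get

$$\sum_{n\ge N_j}(a_nc_n^2+\gamma_n^2)=\sum_{n\ge N_j}a_n(c_n^2+\varepsilon_n)\le e^{-S}.$$

Let $R\ge0$ be any coercive polynomial. For some $d$ and all large $j$, the sign method satisfies $R(X_{N_j})\le S^d$. The radius of a sublevel set of $R$ is a semialgebraic function of the level, so it grows at most polynomially. Hence $\|D_2R\|$ is bounded by a power of $S$ within unit distance of $\{R\le S^{d+1}\}$.

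The inequalities (5.1.1) and (5.1.2) do not depend on the power form of the gains. With the maximal inequality for supermartingales, they show that the process leaves this set after time $N_j$ with probability $O(1/S)$. So $X_n$ is bounded with probability one, and the end of the proof of Lemma (5.1) gives convergence.

**(7.3) Unsolved questions.** We do not know whether Theorem (4.1) holds for $q=2$. Nor do we know whether the ball method with $\alpha=1$ converges on every coercive polynomial.

For $q\ge3$ and $\alpha<1$, the least degree of a coercive convex polynomial on which the sign method escapes is at least $4/(1-p^*)$, by Lemma (5.4) and Theorem (5.3). It is $O((1-p^*)^{-2})$ by (6.5). Its true order is open.

Finally, Definition (2.3) covers neither methods with memory nor Fabian's second modification, in which further observations determine the step length. Our theorems make no assertion about them.
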